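# Restoring centrality without Newton steps in column generation with non-negative data

Claude

*Autonomous unpublished manuscript*

**Keywords:** interior point methods, warmstarting, column generation, packing and covering, analytic centre, cutting stock problem

## Abstract

Non-negative columns are known to help in restoring feasibility in the primal-dual column generation method. This paper asks whether they also help in restoring centrality. We consider covering and packing problems, which include equality constrained masters containing a positive diagonal block. Let $N$ be the number of rows plus columns, $\Delta$ the largest number of non-zeros in a column and $v$ the optimal value. For a barrier parameter $\mu$, let $M=N+|v|/\mu$. A randomized method that reads one column at a time finds a strictly feasible primal-dual point within proximity $\eta$ of the $\mu$-centre in an expected $O(\Delta M\log N\log(M/\eta))$ real operations. It solves no linear system, needs no stored iterate and places no condition on the depth of the cuts. At a fixed relative duality gap the cost is nearly linear in $\Delta N$. The same is true for computing the analytic centre of a packing polytope. We also show that methods built from matrix-vector products and componentwise operations can need $\Omega(\sqrt N)$ products to recentre after one new column.

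## 1 Introduction

The primal-dual column generation method [14] calls its oracle at suboptimal, well-centred solutions of the restricted master problem (RMP). Its optimality tolerance is loose at first and is tightened as the method progresses, whereas centrality is required throughout. Every call of the oracle may destroy both feasibility and centrality, and a warmstarting strategy has to recover them.

Gondzio [12] has proposed to retreat to a stored iterate and to treat primal and dual infeasibilities separately. Goffin and Vial [11] have shown that an analytic centre can be recovered in $O(k\log(k+1))$ Newton steps after $k$ central cuts. More recently, Chen, Goulart and Jones [6] have constructed well-centred starting points from which an interior point solver continues.

Gondzio and González-Brevis [13] have observed that the columns arising in cutting stock, routing and lot sizing are non-negative, and have used this to restore feasibility in one step. Their strategy searches a list of stored iterates for one at which the cuts are shallow enough, and then solves two auxiliary linear programs. The resulting point lies in an expanded neighbourhood of the central path, whose width depends on the data. The authors report that many centring steps are sometimes needed afterwards, and they propose to look for cheaper directions.

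This suggests a question. Non-negativity makes feasibility easier to restore, but does it make *centrality* any cheaper?

Two lines of research come close to it. The first consists of general interior point methods. Their cost has been brought down to that of matrix multiplication [7, 22], and to $\tilde O(mn+m^{2.5})$ for $m$ rows and $n\ge m$ columns [3]. These bounds are at least quadratic in $m$ however sparse the matrix is. Almost linear bounds are available for network flows [5]. Lin et al. [17] replace Newton steps by a splitting method, but retain a factorization.

The second line exploits non-negativity. Koufogiannakis and Young [16], Allen-Zhu and Orecchia [1] and Wang et al. [19] solve packing and covering problems to a fixed relative accuracy $\varepsilon$ in nearly linear time. The last two need the equivalent of $\tilde O(1/\varepsilon)$ passes over the matrix. Diakonikolas and Kornowski [9] have recently given nearly matching bounds on the oracle complexity of these problems. Such guarantees concern the objective value and say nothing about individual complementarity products. Criado et al. [8] maximize the sum of the logarithms of the variables over a packing polytope. Their objective has no barrier terms for the constraints, and their cost is polynomial in the inverse accuracy.

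In this paper we show that, for covering and packing problems, the point of the central path with relative gap $\varepsilon$ can be computed to high accuracy in an expected $\tilde O(\Delta N(1+1/\varepsilon))$ operations. Suppose that $\Delta N$ is of the order of the number of non-zeros, as it is for dense matrices and for matrices with short columns. Then, up to logarithms, a central point costs what [1, 19] pay for an arbitrary $\varepsilon$-optimal one. To our knowledge, no subquadratic bound was known for general sparse non-negative matrices, even for the analytic centre. The dependence on $1/\varepsilon$ is linear, so the result gives no improvement at very small gaps.

Several ingredients are borrowed. Responding to a moving average of the slacks is smooth fictitious play [10]. Sampling in proportion to the current weights appears in [15, 16]. Extrapolation after a coordinate step comes from stochastic primal-dual methods [4, 21], and the benefit of non-uniform sampling is known from [2, 18]. The analyses in [2, 4, 18, 21] use fixed smoothness constants, whereas here the relevant constants change by polynomial factors during the run. We deal with this by making the extrapolation the exact increment of a function of the primal variable. One potential function then works for all the sampling rates that occur.

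The paper is organized as follows. Section 2 fixes the notation, and Section 3 relates it to column generation. Section 4 presents and analyses the strategy. Section 5 gives the lower bound for methods based on matrix-vector products, and Section 6 concludes.

## 2 The primal-dual pair and its central path

Let $A\in\mathbb R^{m\times n}$ have columns $a_j$, and let $\theta\in\{1,-1\}$. We consider the pair

$$\mathcal P:=\min\ c^Tx,\quad\text{s.t. } z(x):=\theta(Ax-b)\ge0,\ \ x\ge0,\tag{2.1a}$$

$$\mathcal D:=\max\ \theta b^Ty,\quad\text{s.t. } s(y):=c-\theta A^Ty\ge0,\ \ y\ge0.\tag{2.1b}$$

The primal is a covering problem if $\theta=1$ and a packing problem if $\theta=-1$. We make two assumptions.

(A.1) $A$ is non-negative and has no zero row or column.

(A.2) If $\theta=1$ then $c>0$. If $\theta=-1$ then $b>0$.

Absolute values and reciprocals of vectors are taken componentwise, $e$ is the vector of ones and $N=m+n$. Under (A.1) and (A.2) both problems are strictly feasible. Hence they have a common optimal value $v$, and for each $\mu>0$ there is a unique $\mu$-centre [20]. This is the pair $(x^*,y^*)>0$ whose slacks $s^*=s(y^*)$ and $z^*=z(x^*)$ satisfy $x_j^*s_j^*=y_i^*z_i^*=\mu$ for all $i$ and $j$. Its duality gap is $N\mu$.

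For $\eta\in(0,1)$ we call $(x,y)>0$ *$\eta$-central* if

$$\sum_j\big(x_js_j(y)-\mu\big)^2+\sum_i\big(y_iz_i(x)-\mu\big)^2\le\eta^2\mu^2.\tag{2.2}$$

Such a point is strictly feasible and has gap at most $(1+\eta)N\mu$. The symmetric neighbourhood $\mathcal N_s(\gamma)$ with parameter $\mu$ consists of the strictly feasible points whose $N$ complementarity products lie in $[\gamma\mu,\mu/\gamma]$. It contains every $(1-\gamma)$-central point.

The dual (2.1b) is itself of the form (2.1a), with data $(A^T,\theta c,-\theta b,-\theta)$ in place of $(A,b,c,\theta)$. This *transposed problem* satisfies the same assumptions and has the same centres, with $x$ and $y$ exchanged.

We write $\Delta$ for the largest number of non-zeros in a column of $A$, and

$$M:=N+|v|/\mu .$$

If $N\mu=\varepsilon|v|$, then $M=N(1+1/\varepsilon)$. Arithmetic operations, comparisons, logarithms and uniform random draws are counted at unit cost over the reals.

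## 3 Column generation

A covering RMP with positive costs has the form (2.1a) with $\theta=1$. Appending non-negative columns with positive costs preserves this form and cannot increase $|v|$.

The RMPs in [13] have equality constraints. In the experiments reported there they are initialized with homogeneous cutting patterns, which form a positive diagonal block. After these columns are scaled, an RMP with such a block reads

$$\min\ c_0^Tz+c_1^Tx,\quad\text{s.t. } z+Ax=b,\ \ x,z\ge0,\tag{3.1}$$

where $A\ge0$ and $b>0$. Eliminating $z$ gives (2.1a) with $\theta=-1$ and $c=c_1-A^Tc_0$. If $\pi$ is the multiplier of the equations in (3.1), the dual slacks are $y=c_0-\pi$ and $c_1-A^T\pi=s(y)$. The two formulations therefore have the same complementarity products. A zero row of $A$ can be removed by setting $z_i=b_i$ and $y_i=\mu/b_i$. If $c_0,c_1\ge0$, then $|v|\le c_0^Tb$, whichever columns are appended.

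In both cases $|v|$ has an upper bound that does not depend on the new columns. From now on (2.1) denotes the RMP after these columns have been added.

## 4 Recentring strategy

Dividing $c$, $y$ and $s$ by $\mu$, we may assume that $\mu=1$. This leaves $M$ unchanged. Define

$$W:=N+|c|^Tx^*+|b|^Ty^*.$$

**Lemma 4.1** *We have $W\le4M$ and $y^{*T}Ax^*\le W$.*

**Proof.** By transposition we may take $\theta=1$. Then $b^Ty^*\le v$ and $c^Tx^*=b^Ty^*+N\le v+N$. If $b_i<0$, then $|b_i|\le z_i^*$ and so $|b_i|y_i^*\le1$. Hence $|b|^Ty^*\le v+2m$, and $W\le 2v+4N$. Finally, $y^{*T}Ax^*=c^Tx^*-n\le W$. □

The entries $y_i^*A_{ij}x_j^*$ measure how strongly the variables interact near the centre. Since they are non-negative, Lemma 4.1 bounds the sum of their absolute values. Our strategy visits each column at a rate proportional to its share of this interaction.

The state consists of $x>0$ and an estimate $\zeta>0$ of $z(x)$. We write $\sigma=1/x$ and $y=1/\zeta$. The pair $(x,y)$ need not be feasible before termination. At the start of each iteration we also have a vector $u$ satisfying

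$$2y\le u\le8y.\tag{4.1}$$

Any such $u$ will do, and this freedom is used in Section 4.5 to make iterations cheap. Define

$$r_j=8\big(1+|c_j|x_j+x_ja_j^Tu\big),\qquad \frac1\tau=8\big(N+|c|^Tx+|b|^Tu+u^TAx\big),\tag{4.2}$$

so that $\sum_j\tau r_j\le1$. Define also

$$\varphi_j(t)=\int_0^t\frac{d\xi}{1+|c_j|\xi},\qquad \varphi(x)=\big(\varphi_j(x_j)\big)_{j=1}^n.$$

Note that $0\le\varphi_j(t)\le t$ and $|c_j|\varphi_j(t)=\log(1+|c_j|t)$.

An iteration begins with the *dual step*

$$\zeta'=(1-\tau)\zeta+\tau z(x),\qquad y'=1/\zeta'.\tag{4.3}$$

Then column $j$ is selected with probability $\tau r_j$, and the *primal step*

$$d_j=\frac{1-x_js_j(y')}{r_j},\qquad x_j^+=\frac{x_j}{1-d_j},\qquad \zeta^+=\zeta'+\theta\big(\varphi_j(x_j^+)-\varphi_j(x_j)\big)a_j\tag{4.4}$$

is taken. The other components of $x$ are unchanged. With the remaining probability no column is selected, and $(x^+,\zeta^+)=(x,\zeta')$.

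We study the two steps through the function

$$\Psi(x,\zeta)=(|c|+c)^T\varphi(x)-\sum_i\log\zeta_i .$$

### 4.1 Dual step

**Lemma 4.2** *We have $\sum_i|\zeta_i'/\zeta_i-1|\le1/8$ and $u/9\le y'\le u$. Moreover,*

$$\Psi(x,\zeta')-\Psi(x,\zeta)\le\tau\Big[m-y'^Tz(x)+\sum_i\log(y_i'\zeta_i)\Big].$$

**Proof.** By (4.1) and (4.3),

$$|\zeta_i'/\zeta_i-1|=\tau|y_iz_i(x)-1|\le\tau\big(1+u_i|b_i|+u_i(Ax)_i\big).$$

By (4.2) these terms sum to at most $1/8$. Thus $8y/9\le y'\le8y/7$, and (4.1) gives the bounds on $y'$.

Multiplying (4.3) by $y_i'$ and using $t\ge1+\log t$, we get

$$1\ge(1-\tau)\big(1+\log(y_i'\zeta_i)\big)+\tau y_i'z_i(x).$$

Equivalently, $\log(y_i'\zeta_i)\le\tau[1-y_i'z_i(x)+\log(y_i'\zeta_i)]$. Summing over $i$ proves the last claim. □

### 4.2 Primal step

The next lemma is the key estimate. It shows that the correction of $\zeta$ in (4.4) pays for all the second-order terms, however deeply the selected cut is violated.

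**Lemma 4.3** *If column $j$ is selected, then $|d_j|\le1/8$, $(x^+,\zeta^+)>0$ and*

$$\Psi(x^+,\zeta^+)-\Psi(x,\zeta')\le d_j.$$

**Proof.** We drop the index $j$ from scalars and put

$$\alpha=a_j^Ty',\qquad g=\sigma+|c|,\qquad \delta=\varphi(x^+)-\varphi(x),\qquad \nu=\theta\delta\alpha.$$

From (4.2), (4.4) and $y'\le u$,

$$\sigma rd=\sigma-c+\theta\alpha,\qquad \sigma r\ge8(g+\alpha).\tag{4.5}$$

Hence $|d|\le1/8$ and $x^+>0$.

By the mean value theorem there is $\xi$ between $x$ and $x^+$ such that

$$g\delta=\frac d{1-d}\cdot\frac{1+|c|x}{1+|c|\xi}.$$

The second factor lies between $1$ and $x/x^+=1-d$, so $g\delta$ lies between $d$ and $d/(1-d)$. Therefore $\delta$ has the sign of $d$, and

$$g\delta\le d+2d^2,\qquad |d|/2\le g|\delta|\le2|d|.\tag{4.6}$$

If $\theta\delta<0$, then $\theta d<0$ and (4.5) gives $\alpha<|\sigma-c|\le g$. Thus in all cases

$$\nu\ge-2|d|\ge-1/4.\tag{4.7}$$

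We have $\zeta_i^+/\zeta_i'=1+\nu_i$ with $\nu_i=\theta\delta A_{ij}y_i'$. Since $A\ge0$, the numbers $\nu_i$ have a common sign, and their sum is $\nu$. It follows that $\zeta^+>0$ and $\prod_i(1+\nu_i)\ge1+\nu$. Writing $|c|+c=g+(c-\sigma)$ and using (4.6), we see that the change in $\Psi$ is at most $d+E$, where

$$E=2d^2+(c-\sigma)\delta-\log(1+\nu).$$

It remains to show that $E\le0$.

Suppose first that $\nu>8|d|$. Then $\log(1+\nu)\ge\log(1+8|d|)\ge4|d|$. Since $2d^2\le|d|$ and $(c-\sigma)\delta\le g|\delta|\le2|d|$, we get $E\le0$.

Otherwise $|\nu|\le8|d|$ by (4.7). From (4.5) and (4.6),

$$(c-\sigma)\delta=\nu-\sigma rd\delta\le\nu-8(g+\alpha)|d||\delta|\le\nu-4d^2-8|d||\nu|.$$

As $\nu\ge-1/4$, we have $\nu-\log(1+\nu)\le\nu^2\le8|d||\nu|$. Again $E\le0$. □

### 4.3 Centrality

For $p\in\mathbb R^n$ and $q\in\mathbb R^m$ define

$$\begin{aligned}V_{p,q}&=\Psi+p^T\sigma+q^T\big(\zeta-\theta A\varphi(x)\big)\\&=p^T\sigma+\big(|c|+s(q)\big)^T\varphi(x)+q^T\zeta-\sum_i\log\zeta_i.\end{aligned}\tag{4.8}$$

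A superscript $+$ denotes a value after the iteration. In the one-step estimates below, expectations are conditional on the state at the start of the iteration.

**Lemma 4.4** *For all $p$ and $q$,*

$$\mathbb E V_{p,q}^+-V_{p,q}\le\tau\Big[N+(p-x)^Ts(q)+(q-y')^Tz(p)-p^T\sigma-q^T\zeta+\sum_i\log(y_i'\zeta_i)\Big].$$

**Proof.** Since $\sum_jr_jd_j=n-x^Ts(y')$, Lemmas 4.2 and 4.3 give

$$\mathbb E\Psi^+-\Psi\le\tau\Big[N-x^Ts(y')-y'^Tz(x)+\sum_i\log(y_i'\zeta_i)\Big].$$

When column $j$ is selected, $\sigma_j$ changes by $-\sigma_jd_j$. Hence $\mathbb E\sigma^+-\sigma=\tau(s(y')-\sigma)$. The vector $\zeta-\theta A\varphi(x)$ changes by $\tau(z(x)-\zeta)$ in the dual step and is unchanged by the primal step. We add these contributions and use the identity

$$(p-x)^Ts(y')+(q-y')^Tz(x)=(p-x)^Ts(q)+(q-y')^Tz(p),$$

which follows from the definitions in (2.1). □

Let $h(t)=t-1-\log t\ge0$, and let

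$$\Phi(x,\zeta)=V_{x^*,y^*}(x,\zeta)-V_{x^*,y^*}(x^*,z^*).$$

Comparing partial derivatives with those of (4.8) shows that

$$\Phi=\sum_j\big[h(x_j^*/x_j)+G_j\big]+\sum_ih(y_i^*\zeta_i),\qquad G_j=\int_{x_j^*}^{x_j}\frac{1/x_j^*-1/\xi}{1+|c_j|\xi}\,d\xi.\tag{4.9}$$

The denominator in the integral is at least $1$, so $0\le G_j\le h(x_j/x_j^*)$.

**Theorem 4.5** *At every state, $\mathbb E\Phi^+\le(1-\tau)\Phi$.*

**Proof.** For $(p,q)=(x^*,y^*)$, the bracket in Lemma 4.4 equals

$$-\sum_j\big[h(x_j^*/x_j)+h(x_j/x_j^*)\big]-\sum_i\big[h(y_i^*\zeta_i)+h(y_i'z_i^*)\big].$$

By (4.9) and the bound on $G_j$, this is at most $-\Phi$. □

**Lemma 4.6** *If $\Phi<\kappa:=\eta^2/(288W^2)$, then $(x,y)$ is $\eta$-central.*

**Proof.** Put $\beta=\eta/(6W)$, so that $\kappa=\beta^2/8$. If $|t-1|\ge\beta$, then

$$h(1/t)=\int_1^t(\xi-1)\xi^{-2}\,d\xi\ge\beta^2/8.$$

By (4.9), all the ratios $x_j/x_j^*$ and $y_i/y_i^*$ are therefore within $\beta$ of $1$. Now

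$$\begin{aligned}x_js_j(y)-1&=(x_j/x_j^*-1)-\theta x_ja_j^T(y-y^*),\\ y_iz_i(x)-1&=(y_i/y_i^*-1)+\theta y_i\big(A(x-x^*)\big)_i.\end{aligned}$$

The absolute values of these $N$ quantities sum to at most

$$N\beta+2\beta(1+\beta)\,y^{*T}Ax^*\le5\beta W<\eta.$$

This implies (2.2). □

### 4.4 Number of iterations

Theorem 4.5 measures progress by the sum of the step lengths $\tau$. We must still show that $\tau$ is of order at least $1/W$ on average, including at states far from the centre. For this we use Lemma 4.4 with a second pair,

$$\hat p=(1+\theta)x^*,\qquad\hat q=(1-\theta)y^*,$$

and define

$$U=2V_{\hat p,\hat q}+2\sum_i\log z_i^*-\theta\sum_j\log(x_j/x_j^*).$$

**Lemma 4.7** *At every state,*

$$\mathbb EU^+-U\le6W\tau-\frac1{100},\qquad U\ge-2N\log(2\Phi+2).$$

**Proof.** If $\theta=1$, then $s(\hat q)=c$ and $z(\hat p)=2z^*+b$, where $z^*\ge\max\{0,-b\}$. If $\theta=-1$, then $z(\hat p)=b$ and $s(\hat q)=2s^*-c$, where $s^*\ge\max\{0,c\}$. In both cases

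$$s(\hat q)\ge|c|,\qquad z(\hat p)\ge|b|,\qquad \hat p^Ts(\hat q)+\hat q^Tz(\hat p)\le2(W-N).$$

Also $\log(y_i'\zeta_i)\le1$ by Lemma 4.2. Lemma 4.4 now gives

$$\mathbb EV_{\hat p,\hat q}^+-V_{\hat p,\hat q}\le\tau\big[2W-|c|^Tx-|b|^Ty'\big].\tag{4.10}$$

If column $j$ is selected, then $\theta\log x_j$ changes by $-\theta\log(1-d_j)\ge\theta d_j-d_j^2$. By (4.4) and $|d_j|\le1/8$,

$$\theta r_jd_j\ge x_ja_j^Ty'-1-|c_j|x_j,\qquad r_jd_j^2\le\tfrac18\big(1+|c_j|x_j+x_ja_j^Ty'\big).$$

Hence the expected change in $\theta\sum_j\log x_j$ is at least

$$\tau\big[\tfrac78y'^TAx-\tfrac98(n+|c|^Tx)\big].$$

Combining this with (4.10), we obtain

$$\mathbb EU^+-U\le\tau\Big[4W+2N-\tfrac78\big(N+|c|^Tx+|b|^Ty'+y'^TAx\big)\Big].$$

Since $u\le9y'$, the sum in round brackets is at least $1/(72\tau)$. As $7/576>1/100$, the first claim follows.

For the second claim, we drop non-negative terms from (4.8) to get

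$$U\ge\sum_j\big[2\log(1+|c_j|x_j)-\theta\log(x_j/x_j^*)\big]-2\sum_i\log(y_i^*\zeta_i).$$

If $\theta=1$, each square bracket is non-negative, because $x_j/x_j^*=s_j^*x_j\le c_jx_j$. If $\theta=-1$, each is at least $-\log(x_j^*/x_j)$. Since $t\le2h(t)+2$ for all $t>0$, (4.9) shows that every $x_j^*/x_j$ and every $y_i^*\zeta_i$ is at most $2\Phi+2$. □

Let $\Lambda$ be the product of the factors $1/(1-\tau)$ over the iterations performed so far. We test (2.2) whenever $\Lambda$ has doubled since the previous test, or since the start. We stop at the first successful test.

For a starting state $(x^0,\zeta^0)>0$, let $\rho\ge1$ bound all the ratios $x_j^0/x_j^*$ and $\zeta_i^0/z_i^*$ and their reciprocals. Put

$$H=\begin{cases}x^{*T}(1/x^0),&\theta=1,\\ y^{*T}\zeta^0+s^{*T}x^0,&\theta=-1.\end{cases}$$

**Theorem 4.8** *The expected number of iterations is $O\big(H+W\log(\rho W/\eta)\big)$.*

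**Proof.** A subscript $t$ refers to the state after $t$ iterations, and $K$ is the number of iterations at termination. Only finitely many states can be reached in $t$ iterations, so expectations over a finite horizon exist.

By (4.9), $\Phi_0\le N\rho$. By Theorem 4.5, $\Lambda_t\Phi_t$ is a non-negative supermartingale. Let $Z$ be its supremum. The maximal inequality gives $\Pr(Z\ge\lambda N\rho)\le1/\lambda$, and hence

$$\mathbb E\log\max\{1,Z/(N\rho)\}\le1.$$

By Lemma 4.6, a test can fail only if $\Lambda\le Z/\kappa$. From one test to the next, $\Lambda$ grows by a factor smaller than $3$. Thus $\Lambda_t\le3\max\{1,Z/\kappa\}$ for all $t\le K$. Since $\sum_{l<t}\tau_l\le\log\Lambda_t$, we get

$$\mathbb E\sum_{l<K}\tau_l\le1+\log(3N\rho/\kappa).\tag{4.11}$$

Next we bound $U_0$. The term $(|c_j|+s_j(\hat q))\varphi_j(x_j^0)$ equals $2\log(1+|c_j|x_j^0)$ if $\theta=1$. If $\theta=-1$, it exceeds this quantity by at most $2s_j^*x_j^0$. As $|c_j|x_j^0\le\rho W$, (4.8) yields

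$$U_0\le4H+O\big(N\log(\rho W)\big).\tag{4.12}$$

Let $K_t=\min\{K,t\}$. Since $\mathbb E\Phi_{K_t}\le\Phi_0$, the second part of Lemma 4.7 and Jensen's inequality give

$$\mathbb EU_{K_t}\ge-2N\log(2N\rho+2).$$

Summing the first part of Lemma 4.7 up to $K_t$ gives

$$\frac{\mathbb EK_t}{100}\le6W\,\mathbb E\sum_{l<K}\tau_l+U_0+2N\log(2N\rho+2).$$

We substitute (4.11) and (4.12) and let $t\to\infty$. □

### 4.5 Algorithm

To *refresh* row $i$ means to record $\hat\zeta_i=\zeta_i$ and $\hat\Lambda_i=\Lambda$, and to set $u_i=4/\hat\zeta_i$. Condition (4.1) then reads $\hat\zeta_i/2\le\zeta_i\le2\hat\zeta_i$.

---

**Algorithm 1** Recentring for non-negative data

**Step 1:** Input $A$, $b$, $c$, $\theta$, $\mu$, $\eta$. Replace $c$ by $c/\mu$ and work with barrier parameter $1$.

**Step 2:** If $\theta=1$, set $x=1/c$ and $\zeta=Ax+|b|$. If $\theta=-1$, set $\zeta=b$ and $x=1/(nf)$, where $f=|c|+A^T(1/b)$. Set $\Lambda=\Lambda_{\rm test}=1$ and refresh all rows.

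**Step 3:** Compute $\tau$ from (4.2). Take the dual step (4.3) and divide $\Lambda$ by $1-\tau$.

**Step 4:** Select column $j$ with probability $\tau r_j$. If a column is selected, take the primal step (4.4) and refresh the rows in which $a_j$ is non-zero.

**Step 5:** Refresh every row with $\zeta_i\notin[\hat\zeta_i/2,2\hat\zeta_i]$.

**Step 6:** If $\Lambda\ge2\Lambda_{\rm test}$, set $\Lambda_{\rm test}=\Lambda$ and test (2.2). If the test succeeds, return $(x,\mu/\zeta)$. In all other cases go to Step 3.

---

**Lemma 4.9** *The first $t$ iterations can be carried out in $O(\Delta N+t\Delta\log N)$ operations.*

**Proof.** Between two refreshes of row $i$, the slack $z_i(x)$ is constant and $\zeta_i$ changes only through dual steps. Hence

$$\zeta_i=z_i(x)+\big(\hat\zeta_i-z_i(x)\big)\hat\Lambda_i/\Lambda.\tag{4.13}$$

The dual step is therefore performed by updating $\Lambda$ alone, and $\zeta_i$ is evaluated only when needed. The right-hand side of (4.13) is monotone in $\Lambda$. The value of $\Lambda$ beyond which it leaves $[\hat\zeta_i/2,2\hat\zeta_i]$, possibly infinite, is computed in $O(1)$ operations. We keep these thresholds in a heap.

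We also maintain the scalar $m+|b|^Tu$ and the following balanced trees of partial sums:

- one over the columns, with weights $1+|c_j|x_j$;
- one for each row $i$, over its non-zeros, with weights $A_{ij}x_j$;
- one over the rows, with weights $u_i(Ax)_i$.

Their roots give $\tau$ and every $z_i(x)$. To select a column, we choose one of the three terms in

$$\frac1{8\tau}=\sum_j(1+|c_j|x_j)+\sum_iu_i(Ax)_i+(m+|b|^Tu)$$

with probability proportional to its size. For the first term we sample $j$ from the column tree. For the second we sample a row $i$, and then $j$ from the tree of that row. For the third we select nothing. This gives the required probabilities in $O(\log N)$ operations.

A primal step with its refreshes costs $O(\Delta\log N)$, and each refresh in Step 5 costs $O(\log N)$. Before such a refresh, dual steps must have changed $\log\zeta_i$ by more than $\log2$. By Lemma 4.2, one dual step changes $\log\zeta$ by at most $1/7$ in the $\ell_1$ norm. Thus Step 5 makes at most $t$ refreshes in $t$ iterations.

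The initialization and each test cost $O(\Delta N)$. Since $\tau\le1/(8N)$, at least $4N$ iterations separate two tests. □

We can now state the main result.

**Theorem 4.10** *Let (A.1) and (A.2) hold, let $\mu>0$ and let $\eta\in(0,1)$. With probability one, Algorithm 1 terminates and returns an $\eta$-central point. Its expected number of operations is*

$$O\big(\Delta M\log N\log(M/\eta)\big),\qquad M=N+|v|/\mu.$$

*If the algorithm is applied to the transposed problem, $\Delta$ is replaced by the largest number of non-zeros in a row.*

**Proof.** By Lemma 4.1, Theorem 4.8 and Lemma 4.9, it suffices to show that the start in Step 2 has $H\le2W$ and admits $\rho=2W^2$.

Let $\theta=1$. Since $s^*\le c$, we have $x_j^*/x_j^0=c_jx_j^*\in[1,W]$. Also $H=c^Tx^*\le W$. Furthermore,

$$y_i^*\zeta_i^0\le y_i^*(Ax^*)_i+|b_i|y_i^*\le2W,\qquad z^*\le Ax^*+|b|\le W\zeta^0.$$

Let $\theta=-1$. Since $z^*\le b$, we have $\zeta_i^0/z_i^*=b_iy_i^*\in[1,W]$. Hence $s_j^*\le Wf_j$, and so $x_j^0/x_j^*=s_j^*x_j^0\le W/n$. This gives $H\le2W$. Finally,

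$$x_j^*/x_j^0=nf_jx_j^*\le n\big(|c_j|x_j^*+x_j^*a_j^Ty^*\big)\le2nW.\qquad\square$$

For $\theta=1$ and $b=0$ we have $v=0$, and $y^*$ maximizes $\sum_i\log y_i+\sum_j\log s_j(y)$. This gives the following consequence.

**Corollary 4.11** *Let $A$ satisfy (A.1) and let $c>0$. An approximate analytic centre of $\{y\ge0:A^Ty\le c\}$, in the sense of (2.2), can be computed in an expected $O(\Delta N\log N\log(N/\eta))$ operations. Without any sparsity assumption, $O(mn\log N\log(N/\eta))$ expected operations suffice.*

We now return to column generation.

**Corollary 4.12** *Fix $\gamma\in(0,1)$. Suppose that any number of non-zero, non-negative columns, of any depth, are appended to an RMP of one of the following kinds.*

- *(a) A covering RMP satisfying (A.1), with all old and new costs positive. Let $v_0$ be its old optimal value.*
- *(b) An RMP of the form (3.1), with all old and new costs non-negative. Let $v_0=c_0^Tb$.*

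*Let $N$ and $\Delta$ refer to the new RMP. For any $\mu>0$, a point of its neighbourhood $\mathcal N_s(\gamma)$ with parameter $\mu$ can be computed in an expected $O(\Delta M_0\log N\log M_0)$ operations, where $M_0=N+v_0/\mu$.*

*In particular, let $\varepsilon\in(0,1)$, and consider a cutting stock RMP of either kind that contains the homogeneous patterns. A point of $\mathcal N_s(\gamma)$ whose gap is at most $\varepsilon$ times the optimal number of rolls in that RMP costs an expected $O(\Delta N\varepsilon^{-1}\log N\log(N/\varepsilon))$ operations.*

**Proof.** By Section 3, $|v|\le v_0$. We apply Theorem 4.10 with $\eta=1-\gamma$.

For cutting stock, let $L$ be the roll width and $w_i\le L$ the item widths. The solution made of homogeneous patterns costs

$$v_h=\sum_ib_i/\lfloor L/w_i\rfloor\le2\sum_ib_iw_i/L.$$

Every feasible solution uses at least $\sum_ib_iw_i/L\ge v_h/2$ rolls, and $v_0\le v_h$. With $\mu=\varepsilon v_h/(4N)$, the gap is at most $\varepsilon v_h/2$ and $M_0\le N(1+4/\varepsilon)$. □

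Thus the barrier parameter and the neighbourhood can both be kept as they were before the new columns arrived. By Theorem 4.8, a stored iterate may replace the start in Step 2, but the bounds above do not need one.

## 5 Comparison with matrix-vector methods

Algorithm 1 visits some columns far more often than others. In this section we show that methods which treat all components alike cannot match it, even when they are given the whole old central path.

A *vector method* holds vectors indexed by the rows or by the columns. Initially it holds $b$, $c$, the indicator vector of the new columns, and any number of points of the old central path, extended by zeros. It forms further vectors by two operations.

- It applies a single function, componentwise, to held vectors of the same kind. The function may depend arbitrarily on the instance.
- It multiplies a held vector by $A$ or $A^T$, possibly after applying a single function to the non-zero entries of $A$.

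Only operations of the second type, called *products*, are counted. The model allows arbitrary step lengths and inner products. It includes primal-dual hybrid gradient steps, simultaneous multiplicative updates and Newton steps computed by conjugate gradients with Jacobi preconditioning. It excludes factorizations and coordinate methods.

**Proposition 5.1** *Let $\gamma\in(0,1)$ and $\mu>0$. For infinitely many $N$, there are a covering RMP and a single new column with the following properties. The new RMP has $\Delta=2$ and $M\le10N/\gamma$. Every vector method needs $\Omega(\sqrt N)$ products to obtain the $y$-part of a point in its neighbourhood $\mathcal N_s(\gamma)$ with parameter $\mu$.*

**Proof.** Let $\ell$ be a multiple of $4$, let $B=8(2\ell+1)\mu/\gamma$, and let $e_i$ denote the unit vectors. All costs equal $1$.

The first block has rows $i\in\mathbb Z_\ell$, with $b_i=2B$, and the cycle columns $e_i+e_{i+1}$. The new column is $4e_0$. The second block has $\ell^2$ further rows, each with $b_i=\mu$ and its own unit column. Hence $N=2\ell^2+2\ell+1$.

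The first block has optimal value $\ell B$, both before and after the new column is added. This value is attained by putting $B$ on every cycle column, and by $y=(0,1,0,1,\dots)$. Therefore $v=\ell B+\ell^2\mu$ and $M\le10N/\gamma$.

At a point of $\mathcal N_s(\gamma)$, the gap of the first block is at most $(2\ell+1)\mu/\gamma=B/8$. The cycle slacks $s_i=1-y_i-y_{i+1}$ satisfy

$$B\sum_is_i=\ell B-2B\sum_iy_i\le B/8.$$

We have $y_0\le1/4$ and $y_{i+2}-y_i=s_i-s_{i+1}$. For every even $i$ it follows that $y_i\le3/8$ and $y_{i+1}\ge1/2$. In particular,

$$y_{\ell/2}\ne y_{\ell/2+1}.\tag{5.1}$$

Measure distance from the new column in the bipartite graph of non-zeros. We claim that, after $t$ products, every held vector is constant on the cycle rows, or cycle columns, at distance greater than $t$.

For $t=0$ this follows from the uniqueness of the old centres, which are therefore invariant under rotation of the cycle. Componentwise operations preserve the claim. A cycle row or column at distance greater than $t+1$ has exactly two neighbours. Both lie on the cycle at distance greater than $t$, and both matrix entries equal $1$. This proves the inductive step.

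The two rows in (5.1) are at distances $\ell+1$ and $\ell-1$. Hence at least $\ell-1$ products are needed. □

For fixed $\gamma$, a vector method that performs each product in full spends $\Omega(N^{3/2})$ operations on these instances. Algorithm 1 spends an expected $O(N\log^2N)$.

## 6 Conclusions

Non-negativity can be used to restore centrality as well as feasibility. For covering and packing problems, and for equality constrained masters with a diagonal block, a point arbitrarily close to the $\mu$-centre is reached in an expected $\tilde O(N+|v|/\mu)$ column operations. No condition number enters the bound. The method needs no auxiliary linear program, no list of stored iterates and no expansion of the neighbourhood.

The cost grows linearly with the inverse of the relative gap, so the result concerns the stages of column generation in which the tolerance is moderate. Equality constrained problems without a diagonal block, which the analysis in [13] allows, are not covered. The analysis is in exact arithmetic, and no computational experiments have been made. It remains to determine in practice at which tolerance one should switch from column operations to Newton steps.
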